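\documentclass[a4paper,11pt,reqno]{amsart}
\usepackage[margin=3cm]{geometry}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,mathtools,enumitem}
\usepackage[colorlinks,citecolor=blue,linkcolor=blue]{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Lin}{\mathcal{L}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\BMP}{\mathrm{BMP}}
\newcommand{\define}{\coloneqq}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\cav}{cav}
\DeclareMathOperator{\ls}{ls}
\DeclareMathOperator{\lev}{lev}
\DeclareMathOperator{\dist}{dist}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}
\setlist[enumerate]{label=(\alph*),leftmargin=5ex}

\title[Strength of Simple Linearizations]{Strength of Simple Linearizations of Polynomials using Affine Factors or Logical Gates}
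\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
A linearization is simple if every additional variable is defined by one constraint and no further inequality is added. For AND-constraints on monomials, Hojny, Pfetsch and Walter showed that such linearizations are integral only in acyclic cases. We determine what two more general kinds of constraints can achieve.

If one may multiply affine expressions whose bounds are implied by the earlier constraints, then every polynomial on a box has a simple linearization whose McCormick relaxation is within any given $\varepsilon>0$ of the convex hull of its graph. For multilinear polytopes in $n$ variables and of treewidth $w$, a total of $O(n4^w\log(2/\varepsilon))$ products suffices. In general, $\varepsilon=0$ is impossible.

If instead all additional variables, including the output, are Boolean gates of bounded arity, then the best gap for a Boolean function is determined by a communication game, up to a factor $2n$ for AND, OR and NOT gates, and quasi-polynomially for other gates. For explicit monotone functions, every such linearization has gap $2^{\Omega(n)}$, regardless of its size.
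\end{abstract}
\maketitle

\noindent\textbf{Keywords:} polynomial optimization, linearization, McCormick relaxation, communication complexity

\section{Introduction}

Let $\T$ be a set of subsets of $[n]\define\{1,\dots,n\}$, each of size at least two. Minimizing a polynomial whose nonlinear monomials belong to $\T$ over binary variables amounts to linear optimization over the \emph{multilinear polytope}
\[
 \BMP_n(\T)\define\conv\Big\{(x,y)\in\{0,1\}^n\times\{0,1\}^{\T} : y_m=\prod_{i\in m}x_i \text{ for all } m\in\T\Big\}.
\]
The usual way to relax this polytope is to evaluate the monomials by a sequence of elementary operations, to introduce a variable for each intermediate result, and to convexify each operation separately. For a product $z=\ell\cdot\ell'$ with $\ell,\ell'\in[0,1]$, this gives the McCormick inequalities~\cite{McC}
\begin{equation}\label{eq:mc}
 z\ge0,\qquad \ell-z\ge0,\qquad \ell'-z\ge0,\qquad 1-\ell-\ell'+z\ge0 .
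\end{equation}
Following Hojny, Pfetsch and Walter~\cite{HPW}, we call a linearization \emph{simple} if every additional variable is the result of exactly one operation. Its relaxation then depends only on how the function is written down.

They showed that, if all intermediate results are monomials, a simple linearization describes $\BMP_n(\T)$ exactly when the relevant part of its digraph is a forest. Most sets $\T$ admit no such linearization. A modeler, however, has more operations available: one can factor out sums, complement variables, or use other logical connectives. In this paper we ask how close to the convex hull one can get merely by rewriting the function.

\subsection{Literature Review}

Integrality of the standard linearization was characterized by Del Pia and Khajavirad~\cite{DK} and by Buchheim et al.~\cite{BCR}, and the case of additional monomials is treated in~\cite{HPW}. Khajavirad~\cite{Kha} and Schutte and Walter~\cite{SW} showed that all recursive linearizations by monomials together yield exactly the extended flower relaxation. For quadratic polynomials this is no stronger than the standard linearization. The latter was compared with the convex hull by Luedtke et al.~\cite{LNL}, and it can be weaker by a factor $\Omega(\sqrt n)$, see Boland et al.~\cite{Bol}.

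Established ways to get closer to the convex hull add constraints beyond those that define the variables. Examples are the reformulation-linearization technique~\cite{SA}, formulations for bounded treewidth~\cite{BM}, and composite relaxations~\cite{HT}. We are not aware of an earlier result showing that the choice of the expression alone suffices. Our construction was suggested by a theorem of Kuramochi~\cite{Kur} from the foundations of quantum theory: a compact convex set on which any two binary measurements are compatible is a Choquet simplex. Compatibility of $\ell$ and $\ell'$ means that~\eqref{eq:mc} has an affine solution $z$. We do not use that theorem.

For logical gates we use the game of Karchmer and Wigderson~\cite{KW}, in the version for partial assignments due to Ikenmeyer et al.~\cite{IKS}. Jukna and Seiwert~\cite{JS} relate one-sided approximation by tropical circuits to the multiplicities of variables, and derive lower bounds on circuit size. We consider both sides at once and impose no bound on the size. Our lower bounds use the pattern matrix method of Sherstov~\cite{She} and follow the lifting strategy of Robere et al.~\cite{RPRC} and Pitassi and Robere~\cite{PR}, with a norm in the place of matrix rank.

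\subsection{Contribution and Outline}

Section~\ref{sec:def} introduces simple linearizations with \emph{affine factors} and with \emph{logical gates}. Both generalize the linearizations by monomials.

Section~\ref{sec:affine} contains our first main result. With affine factors, every multilinear polytope is approximated to any precision by a simple linearization, and the error decreases geometrically with the number of products (Theorem~\ref{thm:affine}). Arbitrary precision is also attainable for every polynomial over a continuous box (Corollary~\ref{cor:poly}). Thus McCormick relaxations can be made to converge without cutting planes and without branching. The bounds on the factors are implied by the preceding inequalities, although interval arithmetic need not find them. The error cannot be removed in general (Theorem~\ref{thm:notexact}).

Section~\ref{sec:logic} contains our second main result, which describes the strongest logical linearization of a Boolean function by a communication game (Theorem~\ref{thm:game}). For monotone functions and AND, OR and NOT gates, integrality is attainable exactly for read-once functions (Theorem~\ref{thm:readonce}). In Section~\ref{sec:lower} we show that gates of bounded arity can force an exponential gap, however many are used (Theorem~\ref{thm:lower}). We close with an outlook.

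\section{Simple Linearizations and Their Relaxations}\label{sec:def}

A \emph{simple linearization with affine factors} $\Lin$ consists of products $z_j=\ell_j\cdot\ell_j'$ for $j\in[N]$, where $\ell_j$ and $\ell_j'$ are affine functions of $x,z_1,\dots,z_{j-1}$, and of an output vector $y$, which is an affine function of $(x,z)$. Let $P_0\define[0,1]^n$, and let $P_j$ arise from $P_{j-1}$ by adding the variable $z_j$ and its four inequalities~\eqref{eq:mc}. We require
\begin{equation}\label{eq:bounds}
 0\le \ell_j\le1\quad\text{and}\quad 0\le\ell_j'\le 1\qquad\text{on all of } P_{j-1}.
\end{equation}
Other boxes and other implied bounds reduce to this case by rescaling. By~\eqref{eq:bounds}, every point of $P_{j-1}$ extends to $P_j$, so no cutting plane can be disguised as a bound on a factor.

The \emph{relaxation} $Q(\Lin)$ is the set of pairs $(x,y)$ that arise from $P_N$. We say that $\Lin$ \emph{represents} a polynomial map $f$ if evaluating all products exactly yields $y=f(x)$ for all $x$. In this case $Q(\Lin)$ contains the convex hull of the graph of $f$ over $[0,1]^n$.

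A \emph{simple linearization with logical gates}, or \emph{logical linearization}, of $f\colon\{0,1\}^n\to\{0,1\}$ is a Boolean circuit that computes $f$. Each gate $v$ applies some Boolean function $g_v$ to a set of earlier nodes, its \emph{children}, and a node may be the child of many gates. The \emph{arity} is the largest number of children. Each node $v$ has a variable $y_v\in[0,1]$, which is $x_i$ at the $i$-th input. The variables of a gate and its children are required to lie in the convex hull of the graph of $g_v$. The relaxation $Q(\Lin)$ is the projection onto $x$ and the variable $y$ of the output gate.

Nesting~\eqref{eq:mc} shows that an AND-gate with many children has the same relaxation as a tree of binary AND-gates, and likewise for OR. We therefore count AND- and OR-gates of any size as having arity two. The relaxation of an XOR-gate, $|u-u'|\le y\le\min\{u+u',2-u-u'\}$, equals that of $(u\wedge\neg u')\vee(\neg u\wedge u')$. Hence, in arity two we may assume that all gates are ANDs or ORs of two possibly complemented nodes.

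For $g\colon\{0,1\}^n\to\R$, the concave envelope $\cav g(x)$ is the maximum of $\E\,g(\xi)$ over all random binary vectors $\xi$ with mean $x$. The \emph{gap} of a linearization $\Lin$ of a Boolean function $f$ is the least $\gamma\in[1,\infty]$ such that
\[
 y\le\gamma\cdot\cav f(x)\quad\text{and}\quad 1-y\le\gamma\cdot\cav(1-f)(x)\qquad\text{for all }(x,y)\in Q(\Lin).
\]
Both sides matter if $f$ may appear in the objective with either sign. The gap is $1$ if and only if $Q(\Lin)$ is the convex hull of the graph of $f$, in which case we call $\Lin$ \emph{integral}.

\section{Existence of Almost Integral Linearizations with Affine Factors}\label{sec:affine}

The \emph{treewidth} of $\T$ is that of the graph on $[n]$ in which two variables are adjacent if they occur in a common monomial. It is always less than $n$.

\begin{theorem}\label{thm:affine}
Let $\T$ have treewidth at most $w\ge1$, let $K\define2^w$, and let $R$ be a positive integer. For each of the following two properties there is a simple linearization with affine factors and at most $nKR$ products that represents $x\mapsto\big(x,(\prod_{i\in m}x_i)_{m\in\T}\big)$, and whose output $(\tilde x,y)$ lies in $\BMP_n(\T)$ and has that property at every point of the relaxation:
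\begin{enumerate}
\item $\|\tilde x-x\|_\infty\le(1-1/K)^{R-1}$;
\item $\tilde x_i\le(1+K/R)\,x_i$ and $1-\tilde x_i\le(1+K/R)(1-x_i)$ for all $i\in[n]$.
\end{enumerate}
\end{theorem}

By~(a), for $0<\varepsilon\le 1$ we need $O(n4^w\log(2/\varepsilon))$ products to bring every relaxed pair $(x,y)$ within distance $\varepsilon$ of $\BMP_n(\T)$. One linearization serves all objective functions.

The proof has two steps. We first construct a weak linearization whose output always lies in $\BMP_n(\T)$, but possibly far from the given $x$. We then apply it repeatedly, each time to the part of $x$ that has not yet been accounted for.

\subsection{A Single Round}

The first step uses the standard gluing of distributions along a tree decomposition, cf.~\cite{BM}.

\begin{lemma}\label{lem:round}
Let $\T$ and $K$ be as in Theorem~\ref{thm:affine}. Let $e_1,\dots,e_n$ be affine functions of the variables of a linearization that take values in $[0,1]$ at all its feasible points. One can append at most $nK$ products and define affine functions $u\in\R^n$ and $v\in\R^{\T}$ such that every feasible point satisfies
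\begin{equation}\label{eq:round}
 (u,v)\in\BMP_n(\T),\qquad u_i\le Ke_i,\qquad 1-u_i\le K(1-e_i)\quad\text{for all } i\in[n].
\end{equation}
If the new products are evaluated exactly, then $u=e$ and $v_m=\prod_{i\in m}e_i$.
\end{lemma}

\begin{proof}
Number the variables by a reversed perfect elimination ordering of a chordal completion with cliques of size at most $w+1$. Let $N_i\subseteq[i-1]$ be the set of earlier neighbors of $i$. Then $|N_i|\le w$. If $N_i\neq\varnothing$, then $N_i\subseteq N_j\cup\{j\}$ for $j=\max N_i$. Moreover, each $m\in\T$ is contained in $N_i\cup\{i\}$ for $i=\max m$.

For $i=1,\dots,n$ we construct affine functions $p_i(\cdot)$ that form a probability distribution on $\{0,1\}^{N_i\cup\{i\}}$ at every feasible point. Let $\mu_i$ be the marginal of $p_j$ on $N_i$, where $j=\max N_i$, and let $\mu_i\define1$ if $N_i=\varnothing$. For each $s\in\{0,1\}^{N_i}$, append the product
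\[
 p_i(s,1)=\mu_i(s)\cdot e_i,\qquad\text{and set}\qquad p_i(s,0)\define\mu_i(s)-p_i(s,1).
\]
Both factors satisfy~\eqref{eq:bounds}. The inequalities~\eqref{eq:mc} read
\[
 0\le p_i(s,1)\le e_i\qquad\text{and}\qquad 0\le p_i(s,0)\le1-e_i .
\]
Hence $p_i$ is a distribution. Summing over the at most $K$ vectors $s$ shows that $u_i\define\sum_sp_i(s,1)$ satisfies the two inequalities in~\eqref{eq:round}. For $m\in\T$ and $i=\max m$, let $v_m$ be the probability under $p_i$ that all variables of $m$ equal $1$.

Fix a feasible point and sample $\xi_1,\dots,\xi_n$ in this order, setting $\xi_i=1$ with probability $p_i(s,1)/\mu_i(s)$, where $s$ is the restriction of $\xi$ to $N_i$. By induction, the restriction of $\xi$ to $N_i\cup\{i\}$ has distribution $p_i$. Thus $(u,v)$ is the mean of a random vertex of $\BMP_n(\T)$. With exact products, every $p_i$ is the product distribution with means given by $e$, which proves the last claim.
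\end{proof}

\subsection{Iterating Rounds}

\begin{proof}[Proof of Theorem~\ref{thm:affine}]
Let $e^0\define x$. For $r=0,\dots,R-1$, apply Lemma~\ref{lem:round} to $e^r$, denote the result by $(u^r,v^r)$, and set
\[
 e^{r+1}\define\frac{Ke^r-u^r}{K-1}.
\]
The two inequalities in~\eqref{eq:round} say precisely that $e^{r+1}\in[0,1]^n$ at every feasible point, so the lemma applies again. With $\alpha\define1-1/K$ we have $e^r=u^r/K+\alpha e^{r+1}$, and hence
\begin{equation}\label{eq:expansion}
 x=\sum_{t<r}\frac{\alpha^t}{K}\,u^t+\alpha^re^r\qquad\text{for } r=0,\dots,R.
\end{equation}
The coefficients on the right sum to one. For $r<R$ define
\[
 (x^r,y^r)\define\sum_{t<r}\frac{\alpha^t}{K}\,(u^t,v^t)+\alpha^r(u^r,v^r).
\]
This point lies in $\BMP_n(\T)$ by convexity, and~\eqref{eq:expansion} gives $x^r-x=\alpha^r(u^r-e^r)$. With exact products, $e^r=u^r=x$ for all $r<R$, so $(x^r,y^r)$ represents the required map. The output $(x^{R-1},y^{R-1})$ proves~(a).

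For~(b), let the output be the average of $(x^r,y^r)$ over $r=0,\dots,R-1$. Then
\[
 \tilde x_i-x_i\le\frac1R\sum_{r<R}\alpha^ru_i^r\le\frac KR\,x_i,
\]
where the last step is~\eqref{eq:expansion} for $r=R$. Equation~\eqref{eq:expansion} remains true if all coordinates are complemented, which gives the second inequality in the same way.
\end{proof}

\begin{example}
The set $\T=\{\{1,2\},\{2,3\},\{1,2,3\}\}$ has no integral simple linearization by monomials~\cite{HPW}. Here the construction can be shortened. Form $z=x_1x_2$ once. In round $r$, multiply $e_3^r$ with each of $z$, $x_1-z$, $x_2-z$ and $1-x_1-x_2+z$. If $u_3^r$ is the sum of these four products, continue with $e_3^{r+1}=(4e_3^r-u_3^r)/3$. As a polynomial, every $e_3^r$ equals $x_3$. In the relaxation, it records the error of the earlier rounds, and the error after $R$ rounds is at most $(3/4)^{R-1}$.
\end{example}

\subsection{General Polynomials}

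Let $\T$ contain all monomials of degree at least two. Every function $F$ on $\{0,1\}^n$ is an affine combination of the variables and these monomials. Applying this combination to $(\tilde x,y)$ yields an output $y_F$ that represents the multilinear extension of $F$. At every feasible point, there is a random binary vector $\xi$ with
\begin{equation}\label{eq:mean}
 \E\,\xi=\tilde x\qquad\text{and}\qquad\E\,F(\xi)=y_F .
\end{equation}

\begin{corollary}\label{cor:poly}
For every polynomial map $f\colon[0,1]^n\to\R^d$ and every $\varepsilon>0$, there is a simple linearization $\Lin$ with affine factors that represents $f$ such that every point of $Q(\Lin)$ is within $\ell_\infty$-distance $\varepsilon$ of the convex hull of the graph of $f$.
\end{corollary}

\begin{proof}
For $D\ge2$ and $\xi\in\{0,1\}^{n\times D}$, let $\bar\xi\in[0,1]^n$ be the vector of row averages, and let $F(\xi)\define f(\bar\xi)$. Apply Theorem~\ref{thm:affine}(a) in $nD$ variables with error at most $\varepsilon$, and substitute $x_i$ for all inputs in row $i$. This preserves~\eqref{eq:bounds}. Now $y_F$ represents the Bernstein polynomial $B_Df$. By~\eqref{eq:mean}, at each feasible point the pair $(\E\,\bar\xi,y_F)$ lies in the convex hull of the graph of $f$, and $\|\E\,\bar\xi-x\|_\infty\le\varepsilon$.

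The operator $B_D$ does not increase the degree in any variable, and $B_Df\to f$ for $D\to\infty$. Hence, for large $D$, the absolute values of all coefficients of $f-B_Df$ sum to at most $\varepsilon$. Compute the monomials of $f-B_Df$ by repeated products, and add the corresponding linear combination to $y_F$. The new output represents $f$. Since all product variables lie in $[0,1]$, it differs from $y_F$ by at most $\varepsilon$.
\end{proof}

\begin{corollary}\label{cor:bool}
For every $\varepsilon>0$, the multilinear extension of every Boolean function has a simple linearization with affine factors and gap at most $1+\varepsilon$.
\end{corollary}

\begin{proof}
Use Theorem~\ref{thm:affine}(b) with $K/R\le\varepsilon$. Then $x=(\tilde x+\varepsilon x')/(1+\varepsilon)$ for some $x'\in[0,1]^n$. For $g\in\{f,1-f\}$, the function $\cav g$ is concave and nonnegative, so $\cav g(\tilde x)\le(1+\varepsilon)\cav g(x)$. The claim follows from~\eqref{eq:mean}.
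\end{proof}

\subsection{Necessity of an Error Term}

\begin{theorem}\label{thm:notexact}
Let $n\ge3$, and let $\T$ consist of all monomials of degree at least two. No simple linearization $\Lin$ with affine factors that represents these monomials satisfies $Q(\Lin)=\BMP_n(\T)$.
\end{theorem}

\begin{proof}
For $t\in\{0,1\}^n$, let $v(t)\in P_N$ be the point obtained by evaluating all products exactly at $x=t$. With $\dist$ denoting the Hamming distance, define
\[
 q_s\define\sum_{t\in\{0,1\}^n}\frac{\dist(s,t)}{n2^{n-1}}\,v(t)\in P_N\qquad\text{for } s\in\{0,1\}^n .
\]
This point depends affinely on $s$, and its $x_i$-coordinate is $\frac12+\frac{1-2s_i}{2n}\in(0,1)$. A valid inequality is tight at $q_s$ if and only if it is tight at all $v(t)$ with $t\ne s$. Thus it is tight at none, at one, or at all of the points $q_s$.

We construct directions $b_s$, depending affinely on $s$ and with $x_i$-coordinate $\frac{1-2s_i}{2n}$, such that $q_s+\delta b_s\in P_N$ for all $s$ and all small $\delta>0$. Suppose that this has been achieved for the coordinates of $P_{j-1}$. Consider the four left-hand sides in~\eqref{eq:mc} for $z_j$. They sum to $1$ at each of the $2^n>4$ points $v(t)$. Hence one of them is positive at two of these points, and so it is positive at every $q_s$. Let $\sigma$ be the other left-hand side in which $z_j$ has the same sign, and let $\tau$ be either of the remaining two. Bars denote linear parts. We determine the $z_j$-coordinate of $b_s$ by
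\[
 \bar\sigma(b_s)\define\begin{cases}0&\text{if $\sigma$ vanishes at all points $q_{s'}$,}\\ -C\dist(s,s^\star)&\text{if it vanishes only at $q_{s^\star}$,}\\ -C&\text{if it vanishes at none of them,}\end{cases}
\]
for a large constant $C$. This is affine in $s$.

The sum $\sigma+\tau$ is one of $\ell_j$, $\ell_j'$, $1-\ell_j$ and $1-\ell_j'$. It does not involve $z_j$, and it is nonnegative on $P_{j-1}$ by~\eqref{eq:bounds}. If $\sigma(q_s)>0$, then $\bar\tau(b_s)=(\bar\sigma+\bar\tau)(b_s)-\bar\sigma(b_s)\ge0$ for large $C$. If $\sigma(q_s)=0$, then $\bar\sigma(b_s)=0$, and if in addition $\tau(q_s)=0$, the induction hypothesis gives $\bar\tau(b_s)=(\bar\sigma+\bar\tau)(b_s)\ge0$. So no inequality that is tight at $q_s$ is violated in direction $b_s$. This completes the construction. Fix a small $\delta>0$ and let $q_s'\define q_s+\delta b_s$.

Now assume $Q(\Lin)=\BMP_n(\T)$. Expand $\prod_{s_i=1}x_i\prod_{s_i=0}(1-x_i)$ and replace each nonlinear monomial by its output. This gives affine functions $p_s$ that are nonnegative on $P_N$ and satisfy $\sum_sp_s=1$ and $\sum_ss_ip_s=x_i$ identically. Let $\mathbf e_i$ be the $i$-th unit vector. Since $q_s'=q_0'+\sum_is_i(q'_{\mathbf e_i}-q'_0)$, we obtain
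\[
 0\le\sum_sp_s(q_s')=1+\sum_{i=1}^n\big(x_i(q'_{\mathbf e_i})-x_i(q'_0)\big)=1-(1+\delta)<0,
\]
a contradiction.
\end{proof}

\section{Strength of Linearizations with Logical Gates}\label{sec:logic}

From now on, $f\colon\{0,1\}^n\to\{0,1\}$ is not constant. A \emph{$b$-certificate} is a partial assignment that forces $f=b$. In the \emph{certificate game}, Alice receives a $1$-certificate $A$ and Bob a $0$-certificate $B$. They have to name a \emph{conflict}, that is, a variable that both certificates fix, and to different values.

The leaves of a deterministic protocol for this game partition the pairs $(A,B)$ into rectangles. The \emph{local size} of the protocol is the largest number of leaves that can be reached when the input of one player is fixed. Let $\ls(f)$ be the least local size of a protocol for $f$. A protocol can have exponentially more leaves than its local size, as does the one that compares two strings bit by bit up to the first difference. Lower bounds on formula size therefore do not apply directly.

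\begin{theorem}\label{thm:game}
Let $f$ be a non-constant Boolean function of $n$ variables.
\begin{enumerate}
\item Some logical linearization of $f$ of arity two has gap at most $\max\{2,\ls(f)\}$.
\item Every logical linearization of $f$ of arity two has gap at least $\ls(f)/n$.
\item If $f$ has a logical linearization of arity at most $k$ and gap $\gamma$, then $\log\ls(f)\le c_k\log^2(2\gamma n)$, where $c_k$ depends only on $k$.
\end{enumerate}
\end{theorem}

The linearization in~(a) is a formula. So in arity two, sharing intermediate results improves the best gap by a factor of at most $2n$.

For monotone functions we also settle the case of gap one. Such a function is \emph{read-once} if it has an AND-OR formula in which each variable occurs at most once.

\begin{theorem}\label{thm:readonce}
A non-constant monotone Boolean function has an integral logical linearization of arity two if and only if it is read-once.
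\end{theorem}

\subsection{A Single Gate}

Consider a logical linearization of arity at most $k$ and a point $a\in\{0,1\}^n$, and let $a_v$ be the value of node $v$ at $a$. A \emph{block} of a gate $v$ is a set of children such that flipping exactly their values changes $g_v$. For capacities $d\ge0$, let
\[
 \nu_v(d)\define\max\Big\{\sum_{S}\beta_S:\ \beta\ge0,\ \sum_{S\ni j}\beta_S\le d_j\text{ for all children } j\Big\},
\]
where $S$ ranges over the blocks. Let $1/\eta$ be the largest determinant of a $0/1$-matrix of order at most $k$. Note that $\eta=1$ for $k=2$.

\begin{lemma}\label{lem:gate}
Let $d_i\in[0,\frac12]$ for all inputs $i$, and define $d_v\define\min\{\frac12,\nu_v(d)\}$ recursively for all gates $v$.
\begin{enumerate}
\item The point given by $y_v=|a_v-d_v|$ for all nodes $v$ satisfies all constraints.
\item If $g_v$ is not constant and $d_v<\frac12$, then there are a set $C_v$ of children meeting every block and a child $h_v\in C_v$ with
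\[
 d_j\le d_{h_v}\ \text{ for all } j\in C_v\qquad\text{and}\qquad d_{h_v}+\eta\sum_{j\in C_v\setminus\{h_v\}}d_j\le d_v .
\]
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Consider all distributions that flip each child $j$ with probability $d_j$. The resulting probabilities of flipping $v$ form an interval $I$, and we have to show $d_v\in I$. Each distribution yields a feasible $\beta$, so $\max I\le\nu_v(d)$. Flipping $j$ whenever a common uniform random number in $[0,1]$ is below $d_j$ shows $\min I\le\frac12$. Hence $\min I\le d_v$. Conversely, take a feasible $\beta$ of value $d_v$ and flip block $S$ with probability $\beta_S$. The remaining probability is at least $\frac12$, which suffices to raise the flip probability of each child $j$ to $d_j$. Thus $\max I\ge d_v$.

(b) Let $c$ be an optimal vertex of the dual program, in which $c\ge0$ has to satisfy $c(S)\ge1$ for every block $S$. Then $\sum_jc_jd_j=d_v$, and by Cramer's rule all nonzero entries of $c$ are at least $\eta$. Order the support of $c$ by decreasing $d_j$. Since a block exists, there is a first element $h_v$ at which the partial sum of the $c_j$ reaches $1$. Let $C_v$ consist of $h_v$ and all later elements. The earlier elements have total weight less than $1$, so $C_v$ meets every block. The elements up to $h_v$ contribute at least $d_{h_v}$ to $\sum_jc_jd_j$, and each later element $j$ contributes at least $\eta d_j$.
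\end{proof}

Suppose that the linearization has finite gap $\gamma$. We may assume that no $g_v$ is constant, since substituting constants does not change $Q(\Lin)$. Given a $b$-certificate, choose any extension $a$ of it. Let $d_i\define\theta\define1/(3\gamma n)$ on the variables it fixes and $d_i\define\frac12$ on the others. Every distribution with the resulting mean $x$ has $f\neq b$ with probability at most $n\theta$. By Lemma~\ref{lem:gate}(a), the output gate has $d_v\le\gamma n\theta<\frac12$. Since every gate has a block, $d_v\ge\theta$ holds at all nodes.

Call a node \emph{fixed} if $d_v<\frac12$, and define its \emph{weight} by $\omega_v\define d_v/\theta$. We have shown the following.

\begin{corollary}\label{cor:weights}
For each certificate, all weights are at least $1$, the output is fixed and has weight at most $\gamma n$, and the fixed inputs are those fixed by the certificate. Each fixed gate $v$ has a set $C_v$ of fixed children whose values force its value, and a \emph{heavy} child $h_v\in C_v$ of largest weight in $C_v$, such that
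\begin{equation}\label{eq:weights}
 \omega_{h_v}+\eta\sum_{j\in C_v\setminus\{h_v\}}\omega_j\le\omega_v .
\end{equation}
\end{corollary}

Both players compute these data from their own certificates, and we mark those of Bob by primes. If a gate $v$ is fixed for both players and $a_v\ne a_v'$, then
\[
 J_v\define\{j\in C_v\cap C_v' : a_j\ne a_j'\}
\]
is not empty, because the two sets force different values. Hence a walk that starts at the output and always moves to a child in $J_v$ ends at a conflict. No weight increases along it.

\subsection{Sufficiency}

\begin{proof}[Proof of Theorem~\ref{thm:game}(a)]
Take a protocol of local size $\ls(f)$ in which every node is reachable. As in~\cite{KW}, turn the nodes of Alice into OR-gates and those of Bob into AND-gates. At a leaf that names $i$, all inputs of Alice give $x_i$ the same value, and we put the literal that is true for this value.

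Fix a $0$-certificate $B$. We bound an OR-gate from above by the sum of its children, and an AND-gate by the child that Bob chooses. This leads exactly to the leaves that are reachable with input $B$. Therefore the relaxation satisfies
\begin{equation}\label{eq:upper}
 y\le\ls(f)\cdot\max\{|x_i-B_i| : i\text{ is fixed by }B\}.
\end{equation}
The same holds for $1-y$ and every $1$-certificate. In particular, the formula computes $f$.

Let $x\in[0,1]^n$ and $c\define\cav f(x)$. If $c\ge\frac12$, then $y\le2c$. Otherwise, let $B$ round all coordinates with $\min\{x_i,1-x_i\}\le c$. Every binary extension $s$ of $B$ satisfies $\varepsilon\define\min_i(1-|x_i-s_i|)>c$, and $x=\varepsilon s+(1-\varepsilon)x'$ for some $x'\in[0,1]^n$. Thus $f(s)=1$ would imply $\cav f(x)>c$. So $B$ is a $0$-certificate, and~\eqref{eq:upper} gives $y\le\ls(f)\,c$. The bound on $1-y$ is symmetric.
\end{proof}

\subsection{Necessity}

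\begin{proof}[Proof of Theorem~\ref{thm:game}(b)]
Let the gap $\gamma$ be finite. The players follow a walk as described above. At an AND-gate $v$, the player with value $1$ has both children in his or her set $C_v$. The set of the other player contains a child whose literal is $0$, and that player names it. OR-gates are treated dually. The transcript determines the values of both players at the current node, and thus who speaks next.

Fix the input of one player. At each gate $v$, the possible continuations lead to distinct children in that player's set $C_v$. By~\eqref{eq:weights} with $\eta=1$ and induction, at most $\omega_v$ leaves are reachable from $v$. Hence $\ls(f)\le\gamma n$.
\end{proof}

For general gates, the players follow their heavy children and correct disagreements when they occur, as in protocol compression~\cite{BBCR}.

\begin{proof}[Proof of Theorem~\ref{thm:game}(c)]
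Gates that copy or complement one child are passed without communication. At any other gate $v$, Alice announces $h_v$ and its value. If this is also the heavy child of Bob and he has the opposite value, he accepts, and they move to $h_v$. Otherwise he rejects, they exchange $C_v$ and $C_v'$ together with their values, and they move to the first child in $J_v$.

After a rejection, the new node is not heavy for at least one player. By~\eqref{eq:weights}, the weight of this player drops by a factor of at least $1+\eta$. So there are at most $t\define2\log(\gamma n)/\log(1+\eta)$ rejections. After an acceptance, $C_v$ and $C_v'$ are not both singletons, since otherwise $g_v$ would copy or complement $h_v$. Hence in every step with communication one weight drops by at least $\eta$, and there are at most $L\define2\gamma n/\eta$ such steps.

Given the input of one player, the transcript is determined by the positions of the rejections and by the messages of the other player at these positions. Thus $\ls(f)\le(1+2k3^kL)^t$.
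\end{proof}

\subsection{Integrality}

\begin{proof}[Proof of Theorem~\ref{thm:readonce}]
Consider a feasible point for a read-once formula. By induction, each of the two subformulas below the output gate is realized by a distribution on its own variables. Sample the values of the two children from a distribution that realizes the output gate, and then sample each set of variables conditionally on the value of its subformula. This proves integrality.

For the converse we allow constant nodes. For $a\in\{0,1\}^n$ and $d\in\R^n_{\ge0}$, define $\varphi_v^a(d)$ by the recursion of Lemma~\ref{lem:gate} without the bound $\frac12$. For a Boolean function $g$ of the inputs, let $\nu_g^a(d)$ be the packing number of $g$, regarded as a single gate. Both quantities are positively homogeneous in $d$. By the proof of Lemma~\ref{lem:gate}(a), for small $d$ the number $\nu_g^a(d)$ is the largest probability of flipping $g$ when each input $i$ is flipped with probability $d_i$. Such a distribution induces a packing at every gate, so $\varphi_v^a\ge\nu_g^a$ whenever $v$ computes $g$.

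Call a circuit \emph{tight} if equality holds at the output for all $a$. By Lemma~\ref{lem:gate}(a), integral linearizations are tight. Replacing an input by a constant preserves tightness, as one sees by setting $d_i=0$. We show that a non-constant monotone function $f$ with a tight circuit is read-once. We use induction on the number of variables on which $f$ depends, and then on the number of gates. The case of a literal is clear. After passing to $1-f(1-x)$ if necessary, the output is an OR of two possibly complemented nodes, which compute $g$ and $h$.

If $g\equiv0$, then $h=f$. The value of $\varphi^a$ at the output is $\varphi_g^a+\varphi_h^a$ if $f(a)=0$, and $\varphi_h^a$ otherwise. So the smaller circuit for $h$ is tight. We may thus assume that the families $\mathcal G$ and $\mathcal H$ of minimal supports of true points of $g$ and $h$ are not empty. They do not contain $\varnothing$, since $f(0)=0$.

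Suppose that some $G\in\mathcal G$ and $H\in\mathcal H$ intersect, and choose them with $|G|+|H|$ minimum. Let $a\define0$, and let $d$ be the characteristic vector of $G\cup H$. Tightness gives $\nu_f^a(d)\ge\nu_g^a(d)+\nu_h^a(d)$. Split an optimal packing for $f$ into a packing for $g$ and one for $h$. Their values must be $\nu_g^a(d)\ge1$ and $\nu_h^a(d)\ge1$. Every member of $\mathcal G$ inside $G\cup H$ meets $H$, and hence has size at least $|G|$. Likewise, every member of $\mathcal H$ inside $G\cup H$ has size at least $|H|$. Summing the capacity constraints yields $|G\cup H|\ge|G|+|H|$, a contradiction.

Therefore $\mathcal G$ and $\mathcal H$ use disjoint sets of variables, and $f$ is the OR of the two monotone functions that they generate. Each is a restriction of $f$ that depends on fewer variables, and so it is read-once by induction.
\end{proof}

\section{Functions without Strong Logical Linearizations}\label{sec:lower}

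The following theorem stands in contrast to Corollary~\ref{cor:bool}.

\begin{theorem}\label{thm:lower}
For every fixed $k\ge2$, the best gap of a logical linearization of arity at most $k$, with any number of gates, is
\begin{enumerate}
\item $2^{\Theta(n)}$ for an infinite family of monotone functions of $n$ variables that can be evaluated in polynomial time;
\item $N^{\Theta(\log N)}$ for the function that decides whether a digraph on $N$ nodes, given by its arc variables, contains a path from a fixed source to a fixed sink.
\end{enumerate}
\end{theorem}

The upper bounds follow from Theorem~\ref{thm:game}(a). If Alice sends her input and Bob names a conflict, the local size is at most $3^n$. For~(b), repeated squaring gives a monotone formula with $N^{O(\log N)}$ leaves. It yields a protocol with at most as many leaves~\cite{KW}, once Alice has set her free variables to $0$ and Bob has set his to $1$. It remains to prove the lower bounds.

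\subsection{From Linearizations to Inner Products}

To avoid the loss in Theorem~\ref{thm:game}(c), we replace protocols by vectors.

\begin{lemma}\label{lem:vectors}
For every $k$ there is a constant $p$ with the following property. If $f$ has a logical linearization of arity at most $k$ and finite gap $\gamma$, then there are vectors $U_i(A)$ and $V_i(B)$, for $i\in[n]$, all $1$-certificates $A$ and all $0$-certificates $B$, such that
\[
 \sum_i\|U_i(A)\|^2\le(\gamma n)^p,\qquad\sum_i\|V_i(B)\|^2\le(\gamma n)^p,
\]
and $\langle U_i(A),V_i(B)\rangle$ equals $1$ for one conflict $i$ of $(A,B)$ and $0$ for all other $i$.
\end{lemma}

\begin{proof}
We use Corollary~\ref{cor:weights}. At a fixed gate $v$, let $\rho_j\define\omega_j/\omega_v$ and $\lev(j)\define\lfloor\log_2(1/\rho_j)\rfloor$ for $j\in C_v$. Let the walk move to the child $j\in J_v$ that minimizes $\max\{\lev(j),\lev'(j)\}$, with ties broken by a fixed order. The indicator of moving to $j$ equals
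\[
 \mathbf 1[j\in J_v]-\sum_{t\ge0}E_{j,t},
\]
where $E_{j,t}$ indicates that $j\in J_v$, that the minimum equals $t$, and that another child is chosen. We write this as an inner product $\langle u_j,u_j'\rangle$ of a vector known to Alice and a vector known to Bob. A player uses the zero vector if $j$ is not in his or her set, or if $v$ is not fixed for him or her. The first term is an inner product of two unit vectors in $\R^2$.

The term $E_{j,t}$ depends only on the \emph{$t$-types} of the players. The $t$-type lists $C_v$, the values on $C_v$, and for each element of $C_v$ whether its level is below, equal to, or above $t$. There are at most $\Lambda\define7^k$ types. If $E_{j,t}=1$, then each player has a child other than $j$ of level at most $t$, and moreover $t\le\lev(j)$ or $t\le\lev'(j)$. Split $E_{j,t}$ into the part with $t\le\lev(j)$ and the rest. Each part is an inner product of the unit vector of Alice's type with a $0/1$-vector of Bob of length at most $\Lambda$. A player whose type excludes the value $1$ for this part uses the zero vector instead. In the first part, multiply the vector of Alice by $2^{t/2}$ and that of Bob by $-2^{-t/2}$. In the second part, exchange these factors. Concatenating everything gives $u_j$ and $u_j'$.

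We bound the norms for Alice; the same calculation applies to Bob. Let $\delta_j$ be the largest ratio $\rho$ and $s$ the smallest level in $C_v\setminus\{j\}$, where $\delta_j=0$ and $s=\infty$ if this set is empty. Since $2^{\lev(j)}\le1/\rho_j$ and $2^{-s}\le2\delta_j$,
\[
 \|u_j\|^2\le1+\Lambda\sum_{s\le t\le\lev(j)}2^t+\Lambda\sum_{t\ge s}2^{-t}
 \le1+\frac{2\Lambda}{\rho_j^2}\sum_{t\ge s}2^{-t}\le1+\frac{8\Lambda\delta_j}{\rho_j^2}.
\]
Let $h\define h_v$ and $\delta\define\delta_h$. Then $\rho_j\le\delta\le\rho_h$ for $j\ne h$, and $\rho_h\le1-\eta\delta$ by~\eqref{eq:weights}. For $p\define3+9k\Lambda/\eta$ we obtain
\begin{align*}
 \sum_{j\in C_v}\|u_j\|^2\rho_j^p&\le(1+8\Lambda\delta)\rho_h^{p-2}+9\Lambda(k-1)\,\delta\rho_h^{p-3}\\
 &\le(1+9k\Lambda\delta)(1-\eta\delta)^{p-3}\le1 ,
\end{align*}
that is, $\sum_j\|u_j\|^2\omega_j^p\le\omega_v^p$.

For each path from the output to an input, take the tensor product of the vectors $u_j$ along it. Let $U_i(A)$ be the concatenation over all paths that end at input $i$, and define $V_i(B)$ likewise. A path contributes $1$ to the inner product if it is the walk, and $0$ otherwise. By induction from the inputs, the squared norms of all paths that start at a node $v$ sum to at most $\omega_v^p$.
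\end{proof}

We combine this with the basic estimate of the pattern matrix method~\cite{She}. For $z\in\{\pm1\}^m$ and $S\subseteq[m]$, write $z_S\define\prod_{e\in S}z_e$ and $\hat g(S)\define\E[g(z)z_S]$, where $z$ is uniform.

\begin{lemma}\label{lem:fourier}
Let $s\in[q]^m$ and $\tau\in\{\pm1\}^{m\times q}$ be uniform and independent, and let $z_e\define\tau_{e,s_e}$. Let $U(s)$ and $V(\tau)$ be vectors of squared norm at most $\Gamma$. Then $g(z)\define\E[\langle U(s),V(\tau)\rangle\mid z]$ satisfies $|\hat g(S)|\le\Gamma q^{-|S|/2}$ for all $S\subseteq[m]$.
\end{lemma}

\begin{proof}
We have $\hat g(S)=\E_s\langle U(s),W(s)\rangle$ with $W(s)\define\E_\tau[V(\tau)\prod_{e\in S}\tau_{e,s_e}]$. The $q^{|S|}$ restrictions of $s$ to $S$ give distinct characters of $\tau$. Parseval's identity thus yields $\E_s\|W(s)\|^2\le\Gamma q^{-|S|}$, and the claim follows from the Cauchy--Schwarz inequality.
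\end{proof}

In the next two proofs, $\gamma$ is the gap of a given linearization, which we may assume to be finite, and $\Gamma\define(\gamma n)^p$.

\subsection{Systems of Parity Equations}

We use a sparse version of the XOR-SAT function of G\"o\"os et al.~\cite{GKRS}. The telescoping sum below is the one behind degree bounds for Tseitin formulas~\cite{Gri}.

\begin{proof}[Proof of the lower bound in Theorem~\ref{thm:lower}(a)]
Take an infinite family of connected cubic expanders. Thus there is a constant $\beta>0$ such that, in a member with $2u$ nodes, each set $X$ of $u$ nodes has a cut $\delta(X)$ of size at least $\beta u$. Fix an integer $q$ with $q^{\beta/2}\ge8$, and signs $\chi_v\in\{\pm1\}$ with $\prod_v\chi_v=-1$. For each edge $e$, introduce unknowns $\tau_{e,1},\dots,\tau_{e,q}\in\{\pm1\}$. For each node $v$ and each choice of indices $s_e\in[q]$ on its three edges, introduce a binary variable that selects the equation
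\[
 \prod_{e\ni v}\tau_{e,s_e}=\chi_v .
\]
Let $f=1$ if the selected equations have no solution. This function is monotone, has $n=2uq^3$ variables, and can be evaluated by Gaussian elimination.

Given indices $s$ for all edges, let $A_s$ select the $2u$ corresponding equations. Their product reads $1=-1$, so $A_s$ is a $1$-certificate. Given $\tau$, let $B_\tau$ deselect all equations violated by $\tau$, which is a $0$-certificate. A conflict of $(A_s,B_\tau)$ belongs to a node $v$ with $\chi_vz_{\delta(v)}=-1$. Concatenate the vectors of Lemma~\ref{lem:vectors} over the variables of $v$, and apply Lemma~\ref{lem:fourier}. We obtain functions $g_v$ with $\sum_vg_v=1$ such that $g_v(z)=0$ unless $\chi_vz_{\delta(v)}=-1$. Define
\[
 c_v(X)\define\E\Big[g_v(z)\prod_{v'\in X}\chi_{v'}z_{\delta(v')}\Big]=\pm\hat g_v(\delta(X)).
\]
Then $c_v(X\cup\{v\})=-c_v(X)$ for $v\notin X$. Moreover, $\sum_vc_v(X)$ is $1$ for $X=\varnothing$ and $0$ for $1\le|X|\le u$. Hence
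\[
 1=\sum_v\sum_{|X|\le u}c_v(X)=\sum_v\ \sum_{|X|=u,\ v\notin X}c_v(X)\le2u\cdot4^u\cdot\Gamma q^{-\beta u/2}\le2u\,2^{-u}\,\Gamma .
\]
Since $p$ and $q$ are constants, $\gamma\ge2^{\Omega(n)}$.
\end{proof}

\subsection{Reachability}

The signed measure in the next proof is a design for the induction principle in the sense of Buss and Pitassi~\cite{BP}. We also need a bound on its moments.

\begin{proof}[Proof of the lower bound in Theorem~\ref{thm:lower}(b)]
Let $m\define2^{d+1}$ and $q\define(2m)^4$, where $d$ is maximal with $mq+2\le N$. Then $d=\Theta(\log N)$. Arrange $mq$ nodes other than the source and the sink in $m$ layers of size $q$. For $s\in[q]^m$, let $A_s$ set to $1$ the arcs of the path from the source through node $s_e$ of each layer $e$ to the sink. Let $\tau$ give a sign to each node in the layers. Give the source the sign $+1$ and all remaining nodes the sign $-1$, and let $B_\tau$ set to $0$ all arcs from positive to negative nodes.

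A conflict is an arc of the path at a \emph{descent}, that is, at an index $i\in\{0,\dots,m\}$ with $z_i=1$ and $z_{i+1}=-1$, where $z_0\define1$ and $z_{m+1}\define-1$. Let $D_i\define(1+z_i)(1-z_{i+1})/4$. Grouping the arcs by layers, Lemmas~\ref{lem:vectors} and~\ref{lem:fourier} give functions $g_i$ with
\[
 \sum_ig_i=1,\qquad g_i=D_ig_i,\qquad|\hat g_i(S)|\le\Gamma q^{-|S|/2}.
\]

We define signed measures $\mu_r$ on sign vectors of length $2^{r+1}$. Let $\mu_0$ be the point mass at $(1,-1)$. With $\mu\define\mu_{r-1}$, and with $\pi_+$ and $\pi_-$ the point masses at the two constant vectors, let
\[
 \mu_r\define\mu\otimes\pi_-+\pi_+\otimes\mu-\mu\otimes\mu .
\]
The total mass is $1$. Every vector in the support starts with $1$ and ends with $-1$, and for $r\ge1$ it has no descent between its two halves. We claim that
\[
 \int D_iz_S\,d\mu_r=0\ \text{ for }|S|<r,\qquad\text{and}\qquad\Big|\int z_S\,d\mu_r\Big|\le2^{|S|}-1\ \text{ for }S\ne\varnothing .
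\]
Both statements hold for $r=0$. For a descent inside the first half, $D_i\mu_r=(D_i\mu)\otimes(\pi_--\mu)$. If $S$ avoids the second half, the second factor integrates to zero. Otherwise the first factor does, by induction. The second half is symmetric. For the second statement, the integral is $\pm1$ if $S$ lies in one half. Otherwise its absolute value is at most $(1+|b_1|)(1+|b_2|)-1$, where $b_1$ and $b_2$ are the integrals of the two parts of $z_S$ with respect to $\mu$. This proves the claim.

In particular, $|\int D_iz_S\,d\mu_d|\le2^{|S|+2}$. Therefore
\[
 1=\sum_{i=1}^{m-1}\int D_ig_i\,d\mu_d=\sum_{i=1}^{m-1}\sum_{|S|\ge d}\hat g_i(S)\int D_iz_S\,d\mu_d
 \le4m\Gamma\sum_{j\ge d}\Big(\frac{2m}{\sqrt q}\Big)^j\le\frac{8m\Gamma}{(2m)^d}.
\]
Since $n\le N^2$, we conclude that $\gamma\ge N^{\Omega(\log N)}$.
\end{proof}

\begin{remark}
For reachability, the loss is caused entirely by simplicity. The convex hull of the graph is described by the variable bounds, by $y\le\sum_{e\in C}x_e$ for all source-sink cuts $C$, and by $1-y\le\sum_{e\in P}(1-x_e)$ for all source-sink paths $P$. This follows from the max-flow min-cut theorem and its counterpart for packing cuts. If $y$ is defined twice, as an AND over the cuts and as an OR over the paths, then all these inequalities are implied. Thus one additional defining constraint for one variable lowers the best gap from $N^{\Theta(\log N)}$ to $1$.
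\end{remark}

\section{Outlook}

By Theorems~\ref{thm:affine} and~\ref{thm:notexact}, affine factors allow every multilinear polytope to be approximated, but not every one to be described exactly. It would be interesting to characterize the sets $\T$ for which an exact description exists. Theorem~\ref{thm:notexact} concerns the joint hull of all monomials, and we do not know whether the graph of a single multilinear polynomial can always be convexified exactly.

Our construction has polynomial size if the treewidth is logarithmic. We leave open whether every multilinear polytope with a compact extended formulation can be approximated by a simple linearization with few products. Finally, the factors that we use have bounds that are implied by the relaxation. It is natural to ask how strong a simple linearization can be if all bounds must come from interval arithmetic.

\end{document}
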